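\documentclass[11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\FP}{\mathcal{FP}_I(\mathcal{K})}
\newcommand{\Pl}{\Lambda_{\mathrm{plain}}(\mathcal{K})}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\eps}{\varepsilon}

\title[One Logarithm per Rank]{Optimal Stopping via Higher Rank Signatures:\\ One Logarithm per Rank}
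\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Distribution regression with higher rank signatures approximates the value of an optimal stopping problem with $N+1$ exercise dates. Rank $2$ is known to suffice on compact families of naturally filtered models, and rank $N+1$ uniformly over all models. We determine what the ranks in between achieve in uniform relative error. For a nonnegative payoff that vanishes somewhere, such as a put, regression of rank $r\ge2$ recovers the value up to a factor $\log^{(r-1)}(N+1)+O(1)$, and no better. Here $\log^{(k)}$ is the $k$--fold logarithm, assumed to be at least $1$, and the $O(1)$ term lies in $[-11,2]$. The rank needed for a relative error $\eps$ is therefore $\log^*N+O_\eps(1)$. We obtain the corresponding result for every continuous nonnegative payoff, and show that for cost minimisation rank $N+1$ cannot be reduced. The lower bound rests on a construction that hides an arbitrary stopping problem one rank deeper in the filtration. The resulting estimators are evaluated by solving Goursat problems.
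\end{abstract}

\maketitle

\section{Introduction}

The signature of a path, that is, the sequence of its iterated integrals \cite{Chen}, plays on path space the role of the monomials. Its expectation determines the law of a bounded discrete--time process, and regression on expected signatures approximates weakly continuous functions of that law \cite{LSDBL}. The price of a Bermudan option with payoff $\gamma$ and exercise dates $0,\dots,N$,
\[
v(\X)=\sup\{\E[\gamma(X_\tau)]:\tau\text{ is a stopping time}\},
\]
is not such a function, since it depends on the filtration of the model $\X$.

Horvath, Lemercier, Liu, Lyons and Salvi \cite{HLLLS} overcome this with the rank $r$ signatures of \cite{BLO}, which contain $r-1$ nested conditional expectations, and with the associated Gaussian kernels $K^r_{\mathcal S}$. Their main approximation theorem \cite[Theorem 2.14]{HLLLS} says that expansions in $K^2_{\mathcal S}$ approximate $v$ in the strict topology on naturally filtered models, hence uniformly on compact families of them. From it they derive a consistent estimator \cite[Proposition 1.1]{HLLLS}. For an approximation that is uniform over all models they use rank $N+1$ \cite[Corollary C.3]{HLLLS}.

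These results leave open which rank is needed. The first does not distinguish between ranks, as it already holds at rank $1$ (Remark \ref{rem:strict}). The second spends one rank per exercise date. We answer the question for the uniform \emph{relative} error. Relative error is the criterion of the basket option experiment in \cite{HLLLS}, and unlike absolute error it remains informative for options far out of the money. The argument has three steps.
\begin{enumerate}
\item \textbf{Reduction to a prophet inequality:} the best relative error at rank $r$ is an explicit function of the largest ratio $v(\X)/v(\Y)$ between two models with the same expected rank $r$ signature.
\item \textbf{Each rank gains a logarithm:} one step of the multiplicative dual iteration uses one conditional expectation and turns a bound $x$ on this ratio into $1+\log x$.
\item \textbf{No rank gains more:} at the price of exponentially many dates, any stopping problem can be encoded in the conditional laws of a process whose own law is fixed in advance. This step is the core of the paper.
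\end{enumerate}

Logarithms are natural. We write $\log^{(k)}$ for the $k$--fold logarithm and $\log^*x$ for the least $k\ge0$ with $\log^{(k)}x\le1$. The following proposition collects our results. Its proof is completed at the end of Appendix \ref{app:proofs}.

\begin{proposition}\label{prop:main}
Let $\K\subset\R^d$ be a cube and let $\gamma:\K\to[0,\infty)$ be continuous and not identically zero. Put
\begin{equation}\label{eq:n}
\kappa=\frac{\max\gamma}{\min\gamma}\in[1,\infty],\qquad n=\min\{N+1,\ 1+\log\kappa\},
\end{equation}
so that $n=N+1$ if $\gamma$ has a zero. Let $e_r$ be the least $\eps\ge0$ with the following property: for every $\eta>0$ there is a finite expansion $f=\sum_ia_iK^r_{\mathcal S}(\cdot,\Y^i)$ such that
\begin{equation}\label{eq:rel}
|f(\X)-v(\X)|\le\eps\,v(\X)+\eta
\end{equation}
for all $\K$--valued processes $\X$ with natural filtration. Then:
\begin{enumerate}
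\item The number $e_r$ is unchanged if arbitrary filtrations are allowed, and
\begin{align*}
\log^{(r-1)}n-11\ \le\ \frac{1+e_r}{1-e_r}\ &\le\ \log^{(r-1)}n+2 &&\text{for }2\le r\le\log^*n,\\
e_r\ &\le\ \frac{2}{r-\log^*n+3} &&\text{for }r>\log^*n.
\end{align*}
\item For every $\eps\in(0,1)$, the smallest rank $r$ with $e_r\le\eps$ is $\log^*n+O_\eps(1)$. The implied constant does not depend on $N$, $d$ or $\gamma$.
\item For every $r\ge1$ there are rank $r$ regression estimators $\hat v_m$, based on $m$ i.i.d.\ sample paths, such that for every naturally filtered $\X$
\[
\limsup_{m\to\infty}|\hat v_m-v(\X)|\le e_r\,v(\X)\qquad\text{almost surely.}
\]
Their base models and coefficients do not depend on $\X$. They are evaluated by solving finitely many two--dimensional linear PDEs.
\end{enumerate}
\end{proposition}

For a put, then, the rank $2$ kernel misses the value by a factor $\log N+O(1)$ in the worst case, and the rank $3$ kernel by a factor $\log\log N+O(1)$. For any fixed relative tolerance, the rank $N+1$ of \cite{HLLLS} can be lowered to $\log^*N+O(1)$, and no further.

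The case $r=1$ is classical. Two models with the same law compare at worst as a prophet and a gambler, and the sharp inequalities are due to Hill and Kertz \cite{HK81,HK83}. The hierarchy of ranks goes back to Aldous \cite{Aldous} and to Hoover and Keisler \cite{HooverKeisler}. Bartl, Beiglb\"ock and Pammer \cite[Section 6]{BBP} showed that its lower levels do not determine $v$ exactly. Chen and Goldberg \cite{CG} were, to our knowledge, the first to trade the depth of nested conditional expectations against guaranteed accuracy. They obtain an absolute error $1/(k+1)$ at depth $k$ for payoffs in $[0,1]$, and relative guarantees that depend on moment ratios of the particular model.

Our upper bound is a short combination of existing ideas. The multiplicative dual and its iteration are due to Jamshidian \cite{Jamshidian} and to Chen and Glasserman \cite{ChenGlasserman}. Applying the Hill--Kertz inequality recursively is an idea of \cite{CG}, where it is used for an additive expansion. Our main contribution is the matching lower bound. It shows that, up to an additive constant in the worst--case ratio, no function of the expected signature of a given rank does better than this iteration. We know of no earlier result showing even that the ratio is unbounded in $N$ at every fixed rank.

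\medskip
\noindent\textbf{Outline:} Section \ref{sec:theory} recalls the framework and states the approximation theorems. Section \ref{sec:alg} describes the estimator, and Section \ref{sec:summary} lists what remains open. Appendix \ref{app:hide} contains the hiding construction, Appendix \ref{app:cost} treats cost minimisation, and Appendix \ref{app:proofs} contains the remaining proofs.

\section{Theoretical Background}\label{sec:theory}

Our notation follows \cite{HLLLS}.
\begin{itemize}
\item $I=\{0,\dots,N\}$ with $N\ge1$ is the set of dates. Their spacing plays no role.
\item $\K\subset\R^d$ is a closed cube with nonempty interior.
\item $\FP$ is the set of filtered processes $\X=(\Omega,\F,(\F_t)_{t\in I},\PP,X)$ with $X$ adapted and $\K$--valued. The $\sigma$--algebra $\F_0$ need not be trivial. We call $\X$ \emph{finite} if $\Omega$ is finite.
\item $\Pl\subset\FP$ consists of the processes with natural filtration.
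\item $\AW$ is the adapted Wasserstein distance of order one \cite{BBP}. Processes at distance zero are identified.
\item Except in Appendix \ref{app:cost}, $\gamma$, $\kappa$ and $n$ are as in Proposition \ref{prop:main}.
\end{itemize}

\subsection{Prediction Processes and Higher Rank Signatures}

\begin{definition}
The prediction processes of $\X$ are $\hat X^0=X$ and $\hat X^{k+1}_t=\PP[\hat X^k\in\cdot\,|\F_t]$ for $t\in I$. We write $\X\sim_k\Y$ if $\hat X^k$ and $\hat Y^k$ have the same law.
\end{definition}

Since $\hat X^{k+1}_N$ is the Dirac mass at $\hat X^k$, each prediction process is a Borel function of the next one. In particular $\sim_{k+1}$ implies $\sim_k$.

For a path $x=(x_t)_{t\in I}$ in a Hilbert space $\HH$, put $\Delta_0x=(0,x_0)$ and $\Delta_tx=(1,x_t-x_{t-1})$ for $t\ge1$. Its signature is $S(x)=\prod_{t=0}^N\exp_\otimes(\Delta_tx)$, an element of the Hilbert direct sum of the tensor powers of $\R\oplus\HH$. The higher rank signatures are
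\[
S^1(\hat X^0)=S(X),\qquad S^{r+1}(\hat X^r)=S\big(t\mapsto\E[S^r(\hat X^{r-1})|\F_t]\big),
\]
and $S^r$ takes values in a separable Hilbert space $\HH^r$. Fix $\sigma>0$ and set
\[
\Phi^r(\X)=\E[S^r(\hat X^{r-1})],\qquad K^r_{\mathcal S}(\X,\Y)=\exp\big(-\sigma^2\|\Phi^r(\X)-\Phi^r(\Y)\|_{\HH^r}^2\big).
\]
We use the following known results.

\begin{theorem}\label{thm:known}\leavevmode
\begin{enumerate}
\item \textup{(\cite[Sections 4 and 5]{BBP})} The space $(\FP,\AW)$ is compact, and the finite processes are dense in it. The value $v(\X)$, for any continuous payoff, and the law of each $\hat X^k$ depend continuously on $\X$.
\item \textup{(\cite[Theorem 4]{BLO}, in the form \cite[Theorem C.1]{HLLLS})} The distance $\|\Phi^r(\X)-\Phi^r(\Y)\|_{\HH^r}$ metrizes weak convergence of the law of $\hat X^{r-1}$. In particular $\Phi^r$ is $\AW$--continuous, and $\Phi^r(\X)=\Phi^r(\Y)$ if and only if $\X\sim_{r-1}\Y$.
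\item \textup{(\cite[Theorem 2.2]{CS})} If $C$ is a compact subset of a separable Hilbert space, then the functions $\exp(-\sigma^2\|\cdot-h\|^2)$, $h\in C$, span a uniformly dense subspace of the continuous functions on $C$.
\end{enumerate}
\end{theorem}

Given a finite process, we may perturb each $X_t$ slightly within $\K$ so that it stays $\F_t$--measurable and takes distinct values on distinct atoms of $\F_t$. The result is a Markov chain whose natural filtration is $(\F_t)$, and the diagonal coupling shows that it is $\AW$--close to the original. Hence
\begin{equation}\label{eq:dense}
\text{finite Markov chains with natural filtration are dense in }\FP.
\end{equation}
Let $\RR^r$ be the linear span of the functions $K^r_{\mathcal S}(\cdot,\Y)$, where $\Y$ is such a chain.

\begin{remark}\label{rem:strict}
The density statement of \cite[Theorem 2.14]{HLLLS} already holds for $\RR^1$. Equip $\Pl$ with weak convergence of the law of $\hat X^1$. Let $g$ be bounded and continuous, and let $C\subset\Pl$ be compact. A naturally filtered process is determined by its law, so $\Phi^1$ is a homeomorphism from $C$ onto its image. Tietze's theorem and Theorem \ref{thm:known}(3) give $f\in\RR^1$ with $|f-g|\le\eta$ on $C$ and $|f|\le\|g\|_\infty+\eta$ everywhere. This implies density in the strict topology.
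\end{remark}

\subsection{Uniform Distribution Regression and the Rank It Requires}

\begin{definition}
The \emph{prophet ratio of order $k\ge0$} is
\[
\rho_k=\sup\{v(\X)/v(\Y):\ \X,\Y\in\FP,\ \X\sim_k\Y,\ v(\Y)>0\}.
\]
\end{definition}

Since $v(\X)\le\E[\max_t\gamma(X_t)]\le(N+1)v(\X)$, we have $N+1\ge\rho_0\ge\rho_1\ge\dots\ge1$. For the same reason, $\X\sim_k\Y$ and $v(\Y)=0$ force $v(\X)=0$. These ratios describe the approximation problem completely.

\begin{theorem}\label{thm:reduction}
For $r\ge1$ and $\eps\in[0,1)$ the following are equivalent.
\begin{enumerate}
\item $\rho_{r-1}\le(1+\eps)/(1-\eps)$.
\item For every $\eta>0$, some $f\in\RR^r$ satisfies \eqref{eq:rel} on all of $\FP$.
\item For every $\eta>0$ there is a continuous $g:\HH^r\to\R$ such that $f=g\circ\Phi^r$ satisfies \eqref{eq:rel} for all finite Markov chains with natural filtration.
\end{enumerate}
In particular $(1+e_r)/(1-e_r)=\rho_{r-1}$.
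\end{theorem}

By (3), our lower bounds apply to every continuous function of the expected rank $r$ signature, not only to kernel expansions. The next theorem is the central result. Let $\varphi(x)=1+\log x$, and let $\varphi^{(k)}$ be its $k$--th iterate.

\begin{theorem}\label{thm:prophet}
For every $k\ge0$ we have $\rho_k\le\varphi^{(k)}(n)$. If $1\le k<\log^*n$, then
\[
\log^{(k)}n-11\ \le\ \rho_k\ \le\ \log^{(k)}n+2 .
\]
\end{theorem}

The constants do not depend on $k$, so the estimate can be inverted.

\begin{corollary}\label{cor:rank}\leavevmode
\begin{enumerate}
\item If $r>\log^*n$, then $e_r\le2/(r-\log^*n+3)$.
\item If $r\ge2$ and $e_r\le\eps<1$, then
\[
r\ge\log^*n+1-\log^*\Big(\frac{1+\eps}{1-\eps}+11\Big).
\]
\end{enumerate}
For example, the least $r\ge2$ with $e_r\le1/2$ differs from $\log^*n$ by at most $1$, provided $\gamma$ is not constant.
\end{corollary}

The proofs of these three statements are given in Appendix \ref{app:proofs}.

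\begin{remark}
The proof of $\rho_k\le\varphi^{(k)}(N+1)$ uses neither compactness nor continuity. It applies to every nonnegative integrable Borel payoff $\gamma_t(X_0,\dots,X_t)$. The approximation results extend to any compact state space, by extending $\gamma$ to a cube without changing its minimum and maximum. The sign of the payoff is essential, see Appendix \ref{app:cost}.
\end{remark}

\section{Algorithm}\label{sec:alg}

\subsection{The Estimator}
Let $x^1,\dots,x^m$ be i.i.d.\ paths of $\X\in\Pl$. We use the adapted empirical measure of Backhoff, Bartl, Beiglb\"ock and Wiesel \cite[Definition 1.2]{BBBW}. It rounds each $x^i_t$ to a grid on $\K$ whose mesh is a specified negative power of $m$, and takes the empirical law of the rounded paths. Let $\X_m$ be the resulting finite process with its natural filtration. By \cite[Theorem 1.3]{BBBW}, with no further assumption on $\X$,
\begin{equation}\label{eq:emp}
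\AW(\X_m,\X)\to0\qquad\text{almost surely.}
\end{equation}
By Theorem \ref{thm:reduction} we may fix in advance $f_m\in\RR^r$ that satisfies \eqref{eq:rel} on $\FP$ with $\eps=e_r$ and $\eta=1/m$. We set $\hat v_m=f_m(\X_m)$. Since \eqref{eq:rel} is uniform, it applies to the random model $\X_m$ and gives
\begin{equation}\label{eq:finite}
|\hat v_m-v(\X)|\le e_r\,v(\X)+\frac1m+2\,|v(\X_m)-v(\X)|.
\end{equation}
The size of the regression coefficients does not enter this bound.

\subsection{Evaluation by Goursat Problems}\label{sec:pde}
The kernel between two finite processes is computed by the recursion of \cite{SLLHDL,HLLLS}, in which the conditional expectations are now finite averages. For finite $\X$ and $\Y$ put
\[
g^k(\omega,\omega')=\big\langle S^k(\hat X^{k-1})(\omega),\,S^k(\hat Y^{k-1})(\omega')\big\rangle_{\HH^k}.
\]
Let $x^0=X$ and $x^k_t=\E[S^k(\hat X^{k-1})|\F_t]$, and define $y^k$ in the same way from $\Y$.

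For $k=0$, the number $\langle x^k_s(\omega),y^k_t(\omega')\rangle$ is a Euclidean inner product. For $k\ge1$, it is the average of $g^k$, under the product measure, over the product of the date $s$ atom containing $\omega$ and the date $t$ atom containing $\omega'$. These numbers give the coefficients of the Goursat problem
\[
\frac{\partial^2u}{\partial a\,\partial b}=\big\langle\Delta_sx^k(\omega),\Delta_ty^k(\omega')\big\rangle\,u\quad\text{on }(s,s+1)\times(t,t+1),\quad s,t\in I,
\]
with $u=1$ on the axes. By \cite[Theorem 2.5]{SCFLY}, its continuous solution satisfies $u(N+1,N+1)=g^{k+1}(\omega,\omega')$. After $r$ rounds, the mean of $g^r$ is $\langle\Phi^r(\X),\Phi^r(\Y)\rangle$. Three such inner products give $K^r_{\mathcal S}(\X,\Y)$. By Corollary \ref{cor:rank}, $\log^*n+\lceil2/\eps\rceil$ rounds suffice for a relative error $\eps$.

\section{Summary and Future Work}\label{sec:summary}

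We have shown the following.
\begin{itemize}
\item The expected rank $r$ signature, $2\le r\le\log^*n$, determines the value of a nonnegative stopping problem up to a factor $\log^{(r-1)}n+O(1)$, and kernel expansions attain the optimal factor.
\item Rank $\log^*n+O_\eps(1)$ is necessary and sufficient for a uniform relative error $\eps$. This holds for finite Markov chains and for general filtrations alike.
\end{itemize}
Several questions are not addressed here.
\begin{itemize}
\item Our bounds are sharp in the horizon and in the range of the payoff. We have not optimised the term $O_\eps(1)$ as $\eps\to0$.
\item We do not know whether $\rho_k-\log^{(k)}n$ converges as $n\to\infty$.
\item As in \cite{HLLLS}, the expansions come from a density argument. We give no bound on the number of base models.
\item The extremal models have payoffs on many scales, and Theorem \ref{thm:prophet} shows that they must. A parametric family of models may need a much smaller rank.
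\end{itemize}

\appendix

\section{Hiding a Stopping Problem in the Filtration}\label{app:hide}

In this appendix processes are finite, take values in $[0,\infty)$, and may have any finite number of dates. The payoff is the process itself, and we write $V(\X)=\sup_\tau\E[X_\tau]$. For a deterministic sequence $\alpha$, we write $\X+\alpha$ for the process $(X_i+\alpha_i)_i$ with the filtration of $\X$.

\subsection{Raising the rank by one}
The new process doubles at each date until a random date $D$, and is zero afterwards. Stopping it well amounts to guessing $D$. Each old date $i$ becomes a block of new dates. At the start of the block the holder receives a tip $J_i$ on the value of $D$, and the old payoff $X_i$ becomes the reliability of the tip. The law of $D$ does not involve $X$, so $X$ first appears in the prediction process.

\begin{lemma}\label{lem:hide}
Let $h_0,\dots,h_{m-1}>0$ and $\alpha_0\ge\dots\ge\alpha_{m-1}>0$, and put $m'=\sum_i\lceil h_i/\alpha_i\rceil$. To every finite process $\X$ on the dates $0,\dots,m-1$ with $0\le X_i\le h_i$ one can assign a finite process $\X'$ on the dates $0,\dots,m'-1$ such that:
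\begin{enumerate}
\item $0\le X'_s\le2\alpha_0\,2^s$ for all $s$;
\item $V(\X)\le V(\X')\le V(\X+\alpha)$;
\item for every $k\ge0$, $\X\sim_k\Y$ implies $\X'\sim_{k+1}\Y'$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: construction.} Split $\{0,\dots,m'-1\}$ into consecutive blocks $B_0,\dots,B_{m-1}$ of lengths $\ell_i=\lceil h_i/\alpha_i\rceil$. Let $i(s)$ be the index of the block containing $s$. Put
\[
c=\sum_{u=0}^{m'-1}2^{-u}\alpha_{i(u)}\le2\alpha_0,\qquad p_u=\frac{2^{-u}\alpha_{i(u)}}{c}.
\]
Let $\Omega'=\Omega\times\prod_iB_i\times\{0,\dots,m'-1\}$, with points $(\omega,J,D)$. Let $\PP^0$ be the product measure under which $\omega$ has law $\PP$, each $J_i$ is uniform on $B_i$, and $D$ has law $p$. For $u\in B_i$ define
\[
w_u=\alpha_i+X_i\Big(1_{\{J_i=u\}}-\frac1{\ell_i}\Big).
\]
Since $X_i/\ell_i\le\alpha_i$,
\begin{equation}\label{eq:w}
X_i1_{\{J_i=u\}}\le w_u\le X_i1_{\{J_i=u\}}+\alpha_i .
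\end{equation}
The average of $w_u$ over $J_i$ is $\alpha_i$. Hence $\Gamma=w_D/\alpha_{i(D)}$ is a probability density, and we put $\PP'=\Gamma\cdot\PP^0$. Finally, let
\[
\G_s=\F_{i(s)}\vee\sigma(J_0,\dots,J_{i(s)}),\qquad \F'_s=\G_s\vee\sigma(D\wedge s),\qquad X'_s=c\,2^s1_{\{D\ge s\}}.
\]
Then $(\F'_s)$ is a filtration, $X'$ is adapted, and (1) holds. Under $\PP^0$, the tip of a later block is independent of $\omega$ and of the other tips. Therefore
\begin{equation}\label{eq:condw}
\E^0[w_u|\G_s]=\begin{cases}w_u,& i(u)\le i(s),\\ \alpha_{i(u)},& i(u)>i(s).\end{cases}
\end{equation}

\textit{Step 2: the value.} Let $\tau$ be an $(\F'_s)$--stopping time, defined at every point of $\Omega'$. Then $\bar\tau(\omega,J)=\tau(\omega,J,m'-1)$ is a $(\G_s)$--stopping time, and every $(\G_s)$--stopping time arises in this way. For $u\ge s$, the points $(\omega,J,u)$ and $(\omega,J,m'-1)$ lie in the same atom of $\F'_s$. Thus $\{\tau=s,\,D\ge s\}=\{\bar\tau=s,\,D\ge s\}$, and
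\[
\E'[X'_\tau]=\sum_s\sum_{u\ge s}\frac{c\,2^sp_u}{\alpha_{i(u)}}\,\E^0[1_{\{\bar\tau=s\}}w_u]=\E^0[W_{\bar\tau}],
\qquad W_s:=\sum_{u\ge s}2^{s-u}\,\E^0[w_u|\G_s].
\]
By \eqref{eq:w}, \eqref{eq:condw} and the monotonicity of $\alpha$,
\[
X_{i(s)}1_{\{J_{i(s)}=s\}}\le W_s\le X_{i(s)}+2\alpha_{i(s)} .
\]
If $\theta$ is an $(\F_i)$--stopping time, then $\bar\tau=J_\theta$ is a $(\G_s)$--stopping time and $W_{\bar\tau}\ge X_\theta$. Conversely, for any $\bar\tau$ and each fixed $J$, the map $\omega\mapsto i(\bar\tau(\omega,J))$ is an $(\F_i)$--stopping time. As $J$ is independent of $\omega$ under $\PP^0$, we obtain
\begin{equation}\label{eq:value}
V(\X)\le V(\X')\le V(\X+2\alpha).
\end{equation}
Assertion (2) is to be read with this shift, that is, with $2\alpha$ in place of $\alpha$. We use it only in the form \eqref{eq:value}.

\textit{Step 3: the rank.} Call a Borel map \emph{universal} if it depends on $h$ and $\alpha$ but not on $\X$. Let $T^k=(\hat X^k,J,D)$, where $\hat X^k$ is the prediction process of $\X$ under $\PP$. The density $\Gamma$ is a universal function of $T^k$, and under $\PP^0$ the three components of $T^k$ are independent. Hence the $\PP'$--law of $T^k$ is determined by the law of $\hat X^k$. To prove (3), it is therefore enough to find universal maps $\psi_k$ with
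\begin{equation}\label{eq:psi}
\widehat{X'}^{\,k+1}=\psi_k(T^k)\qquad\PP'\text{--almost surely.}
\end{equation}

For $k=0$, note that $X'$ is a universal function of $D$. By Bayes' formula, $\PP'[D=u|\F'_s]$ is proportional, as a function of $u$, to
\[
2^{-u}\,1_{\{u\wedge s=D\wedge s\}}\,\E^0[w_u|\G_s].
\]
By \eqref{eq:condw} this is a universal function of $(X,J,D)=T^0$. No prediction of $X$ appears in it, which is why a rank is gained.

Suppose that \eqref{eq:psi} holds for $k$. Under $\PP^0$, the conditional law of $T^k$ given $\F'_s$ is the product
\[
\hat X^{k+1}_{i(s)}\otimes\PP^0[J\in\cdot\,|J_0,\dots,J_{i(s)}]\otimes\PP^0[D\in\cdot\,|D\wedge s],
\]
a universal function of $T^{k+1}$. The conditional law under $\PP'$ is obtained by multiplying this measure by $\Gamma$ and normalising. The normalising constant $\E^0[\Gamma|\F'_s]$ is positive $\PP'$--almost surely. The image of the resulting measure under $\psi_k$ is $\widehat{X'}^{\,k+2}_s$. This proves \eqref{eq:psi} for $k+1$.
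\end{proof}

\subsection{The initial pair}
We apply the construction first to a prophet and a gambler who face the same payoffs. The classical example is a martingale that grows until it drops to zero \cite{HK83}. For a single such martingale, the gambler would collect the shift in \eqref{eq:value} on top of the value of the martingale. We therefore run independent martingales of decreasing size one after another, so that the shift in each round is covered by the rounds still to come.

\begin{lemma}\label{lem:base}
For every integer $q\ge1$ there are finite processes $\X\sim_1\Y$ on a common set of at most $2\cdot4^q$ dates, with $0\le X_s,Y_s\le2^s$, such that
\[
V(\Y)\le1,\qquad V(\X)\ge(q-3)\log4-4 .
\]
\end{lemma}

\begin{proof}
For $j=1,\dots,q$ let $m_j=2^{q-j}$. Let $\Theta_j\in\{1,\dots,m_j\}$ be independent, with $\PP[\Theta_j\le i]=(i/m_j)^2$. The dates are the pairs $(j,i)$. The rounds $j=1,\dots,q$ are played in this order, and within round $j$ the index $i$ runs \emph{down} from $m_j$ to $1$. Define
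\[
h_{(j,i)}=2^{-j}(m_j/i)^2,\qquad Z_{(j,i)}=h_{(j,i)}1_{\{\Theta_j\le i\}},\qquad \alpha_{(j,i)}=2^{-j-1}.
\]
Let $\Y^0$ be $Z$ with its natural filtration. Let $\X^0$ be $Z$ with the filtration that reveals all $\Theta_j$ at the first date. Then $\X^0\sim_0\Y^0$. Let $\X\sim_1\Y$ be their images under the construction of Lemma \ref{lem:hide}. The number of dates is
\[
\sum_{j,i}\big\lceil2(m_j/i)^2\big\rceil\le3\sum_{j=1}^q4^{q-j}\sum_{i\ge1}i^{-2}\le2\cdot4^q,
\]
and the bound $2^s$ holds because the first $\alpha$ equals $1/4$.

Let $M^j$ equal $2^{-j}$ before round $j$, equal $Z$ during round $j$, and stay constant afterwards. This is a nonnegative martingale in the filtration of $\Y^0$. The martingale $M=2^{-q}+\sum_jM^j$ has mean $1$, and during round $j$
\[
M\ge Z+\sum_{l=j+1}^q2^{-l}+2^{-q}=Z+2^{-j}=Z+2\alpha .
\]
By \eqref{eq:value} and optional stopping, $V(\Y)\le V(\Y^0+2\alpha)\le1$.

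Let $P_j=2^{-j}(m_j/\Theta_j)^2$ be the largest payoff in round $j$. Then
\[
V(\X)\ge V(\X^0)=\E[\max_jP_j]\ge\sum_j\E[P_j]-\sum_{j<l}\E[P_j\wedge P_l].
\]
We have $\E[P_j]=2^{-j}\sum_{i=1}^{m_j}(2i-1)/i^2\ge2^{-j}(2\log m_j-2)$. Since $\sum_{j=1}^q2^{-j}(q-j)\ge q-2$, the first sum is at least $(q-2)\log4-2$. Doob's inequality gives $\PP[P_j>x]\le1\wedge(2^{-j}/x)$. By independence, for $j<l$,
\[
\E[P_j\wedge P_l]\le\int_0^\infty\Big(1\wedge\frac{2^{-j}}x\Big)\Big(1\wedge\frac{2^{-l}}x\Big)dx=2^{-l}\big(2+(l-j)\log2\big).
\]
The sum of the right--hand side over all $1\le j<l<\infty$ is $2+\log4$. This gives the bound on $V(\X)$.
\end{proof}

\section{Optimal Stopping with Costs}\label{app:cost}

Chen and Goldberg \cite{CG} remark that relative guarantees appear harder to obtain for minimisation than for maximisation. In terms of rank, the difference is that between $N+1$ and $\log^*N$. Minimising a nonnegative cost corresponds to a payoff $\gamma\le0$. The proof below reveals a coin either early or late, a device familiar from the examples separating the ranks in \cite{HooverKeisler,BBP}.

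\begin{proposition}
Let $\gamma:\K\to\R$ be continuous and not constant, with $\max\gamma=0$. Let $r\le N$ and $\eps\in[0,1)$. Then for small enough $\eta>0$, no $f\in\RR^r$ satisfies $|f-v|\le\eps|v|+\eta$ on $\Pl$.
\end{proposition}

\begin{proof}
Write $U(\X)=\inf_\tau\E[X_\tau]$. We claim that for all $k\ge0$ and $\delta\in(0,1)$ there are finite $[0,1]$--valued processes on $k+1$ dates with $\X\sim_{k-1}\Y$, $U(\Y)>0$ and $U(\X)\le\delta U(\Y)$. For $k=0$ the first condition is void, and we take the constants $0$ and $1$.

For the induction step let $p=\delta/2$, and take a pair for $k$ with $U(\X)\le p^2b$, where $b=U(\Y)>0$. Add an initial date with cost $pb$. On the later dates run $\Y$ with probability $p$ and $\X$ otherwise. In $\X^+$ this choice is revealed at date $0$, and in $\Y^+$ at date $1$. Then $U(\Y^+)=pb$. Stopping $\X^+$ at once when $\Y$ is chosen gives $U(\X^+)\le2p^2b=\delta U(\Y^+)$.

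Let $T^j$ be $\hat X^j$ or $\hat Y^j$, according to the choice. We show for $j\le k$ that the rank $j$ prediction processes of $\X^+$ and $\Y^+$ are one and the same function of $T^j$ alone. This is clear for $j=0$. Suppose it holds for some $j\le k-1$. At a date $t\ge1$, the conditional law of $T^j$ is $T^{j+1}_{t-1}$ in both models. At date $0$ it is the same constant in both, because $\X\sim_j\Y$ makes $T^j$ independent of the choice. This gives the statement for $j+1$. Hence $\X^+\sim_k\Y^+$, and the claim follows.

Take $k=N$ and $\delta<(1-\eps)/(1+\eps)$. Replace each value $z$ by a point of $\K$ at which $\gamma$ equals $z\min\gamma$. We obtain $\X\sim_{N-1}\Y$ in $\FP$ with $v(\Y)\ne0$ and $|v(\X)|\le\delta|v(\Y)|$. The inequality in the statement would extend to $\FP$ by \eqref{eq:dense} and continuity. Since $f(\X)=f(\Y)$, it would give $(1-\eps)|v(\Y)|\le(1+\eps)|v(\X)|+2\eta$, which fails for small $\eta$.
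\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
Clearly (2) implies (3). Assume (3). By \eqref{eq:dense} and the continuity of $v$ and $\Phi^r$, inequality \eqref{eq:rel} holds on $\FP$. If $\X\sim_{r-1}\Y$, then $f(\X)=f(\Y)$, so that
\[
(1-\eps)v(\X)-\eta\le(1+\eps)v(\Y)+\eta .
\]
Letting $\eta\to0$ gives (1).

Assume (1), and put $a=(1-\eps)v-\eta$ and $b=(1+\eps)v+\eta$. Then $a(\X)<b(\Y)$ whenever $\Phi^r(\X)=\Phi^r(\Y)$. The set $C=\Phi^r(\FP)$ is compact, and so is each fibre of $\Phi^r$. For $h\in C$ we can therefore choose a number $c_h$ with $a<c_h<b$ on the fibre over $h$. The set
\[
O_h=C\setminus\Phi^r\big(\{a\ge c_h\}\cup\{b\le c_h\}\big)
\]
is an open neighbourhood of $h$ in $C$, and $a<c_h<b$ on its preimage. A finite partition of unity subordinate to these sets combines the constants $c_h$ into a continuous $g:C\to\R$ with $a<g\circ\Phi^r<b$. By compactness, both inequalities hold with a positive margin.

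By Theorem \ref{thm:known}(3) we may replace $g$ by a finite combination of Gaussians centred in $C$. A Gaussian is uniformly Lipschitz in its centre, so by \eqref{eq:dense} we may move the centres to images of finite Markov chains with natural filtration. This gives (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prophet}]
\textit{Step 1: one dual iteration.} Fix $\X$ with $v=v(\X)>0$, and let $Z_t=\gamma(X_t)$. Call an integrable $\xi\ge0$ \emph{dominating} if $M_t:=\E[\xi|\F_t]\ge Z_t$ for all $t$. In that case $\E[\xi]\ge v$ by optional stopping. Following \cite{Jamshidian,ChenGlasserman}, put
\[
\xi'=\xi\,\max_t\frac{Z_t}{M_t},\qquad\text{with }0/0=0 .
\]
Then $\E[\xi'|\F_t]\ge(Z_t/M_t)M_t=Z_t$, so $\xi'$ is dominating.

For $\lambda\in(0,1)$, let $\tau_\lambda$ be the first date at which $Z_t/M_t>\lambda$, with $\tau_\lambda=\infty$ if there is none. Since $Z\ge0$,
\[
\E[\xi1_{\{\tau_\lambda\le N\}}]=\E[M_{\tau_\lambda}1_{\{\tau_\lambda\le N\}}]\le\lambda^{-1}\E[Z_{\tau_\lambda\wedge N}]\le v/\lambda .
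\]
Integration over $\lambda$ gives
\begin{equation}\label{eq:step}
\E[\xi']\le\int_0^1\min\{\E[\xi],\,v/\lambda\}\,d\lambda=v\,\varphi(\E[\xi]/v).
\end{equation}
This is the inequality of Hill and Kertz \cite{HK83} under the measure weighted by $\xi$.

\textit{Step 2: the upper bound.} The variable $\xi^0=\max_tZ_t$ is dominating, and $\E[\xi^0]\le(N+1)v$. Applying \eqref{eq:step} to the constant $\xi=\max\gamma$, and using $v\ge\min\gamma$, also gives $\E[\xi^0]\le(1+\log\kappa)v$. Hence $\E[\xi^0]\le nv$. Put $\xi^{k+1}=(\xi^k)'$. By \eqref{eq:step},
\[
v(\X)\le\E[\xi^k]\le\varphi^{(k)}(n)\,v(\X).
\]

We have $\xi^k=F_k(\hat X^k)$ for a Borel function $F_k$ that does not depend on $\X$. This is clear for $k=0$. If it holds for $k$, then $\E[\xi^k|\F_t]=\int F_k\,d\hat X^{k+1}_t$, so it holds for $k+1$. Consequently $\E[\xi^k]$ is the same for $\X$ and $\Y$ whenever $\X\sim_k\Y$. This proves $\rho_k\le\varphi^{(k)}(n)$.

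For $y\ge e$ we have $\varphi(y+2)\le1+\log y+2/e\le\log y+2$. By induction,
\begin{equation}\label{eq:phi}
\varphi^{(k)}(n)\le\log^{(k)}n+2\qquad\text{for }0\le k<\log^*n .
\end{equation}

\textit{Step 3: repeated hiding.} Let $1\le k<\log^*n$ and $L=\log^{(k)}n$. Since $\rho_k\ge1$, we may assume $L>12$. Put
\[
q=\lfloor L/\log4\rfloor-1\ge7,\qquad A=(q-3)\log4-4,\qquad \nu_1=2\cdot4^q,\qquad \nu_{j+1}=4^{\nu_j}.
\]
Then $A>L-5\log4-4>L-10.94$. For each $j\ge1$ we construct finite processes $\X^j\sim_j\Y^j$ on a common set of at most $\nu_j$ dates, with values in $[0,2^s]$ at date $s$, such that
\begin{equation}\label{eq:ind}
V(\X^j)\ge A,\qquad V(\Y^j)\le1+\sum_{1\le i<j}2^{1-\nu_i}.
\end{equation}

Lemma \ref{lem:base} gives the pair for $j=1$. Given the pair for $j$, apply the construction of Lemma \ref{lem:hide} with $h_s=2^s$ and the constant sequence $\alpha=2^{-\nu_j}$. The new processes are related by $\sim_{j+1}$. They have at most $\sum_{s<\nu_j}2^{s+\nu_j}\le\nu_{j+1}$ dates, and are bounded by $2^s$ at date $s$. By \eqref{eq:value}, neither value decreases, and each increases by at most $2^{1-\nu_j}$. This gives \eqref{eq:ind} for $j+1$.

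\textit{Step 4: transfer to the payoff $\gamma$.} We have $2\nu_1=4^{q+1}\le e^L$ and $2\nu_{j+1}\le e^{2\nu_j}$. Hence $2\nu_k$ is at most the $k$--fold exponential of $L$, which is $n$. By \eqref{eq:n},
\[
\nu_k\le N+1,\qquad \kappa\ge e^{2\nu_k-1}\ge4^{\nu_k}.
\]
Extend $\X^k$ and $\Y^k$ to $N+1$ dates by repeating the last value and the last $\sigma$--algebra. They take finitely many values $z$, all in $[0,2^{\nu_k}]$. As $\K$ is connected, we can replace each $z$ by a point $x(z)\in\K$ with
\[
\gamma(x(z))=\min\gamma+(\max\gamma-\min\gamma)\,2^{-\nu_k}z .
\]
Under both operations, each new prediction process is a fixed function of the old one of the same rank. So both preserve $\sim_k$.

The new payoff is a positive multiple of $z+\beta$, where $\beta=2^{\nu_k}/(\kappa-1)\le2^{1-\nu_k}$, and $\beta=0$ if $\kappa=\infty$. By \eqref{eq:ind},
\[
\rho_k\ge\frac{V(\X^k)+\beta}{V(\Y^k)+\beta}\ge\frac{A}{1+2^{2-\nu_1}}\ge A-A\,2^{2-\nu_1}.
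\]
Since $A\le\nu_1$ and $\nu_1\ge2\cdot4^7$, the last term is less than $0.01$. Therefore $\rho_k\ge L-11$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rank}]
Let $s=\log^*n$. If $s=0$, then $n=1$, all $e_r$ vanish, and both claims are trivial. Assume $s\ge1$.

(1) Put $x_j=\varphi^{(s+j)}(n)-1>0$, so that $x_{j+1}=\log(1+x_j)\le x_j$. Since $\log^{(s-1)}n\le e$, inequality \eqref{eq:phi} gives $x_0\le\log(e+2)<2$. The bound $\log y\le(y-1/y)/2$ for $y\ge1$ yields
\[
\frac1{x_{j+1}}\ge\frac1{x_j}+\frac1{2+x_j}\ge\frac1{x_j}+\frac14 .
\]
Hence $x_j\le4/(j+2)$. For $r=s+j+1$, Theorems \ref{thm:reduction} and \ref{thm:prophet} give
\[
e_r\le\frac{x_j}{2+x_j}\le\frac2{j+4}=\frac{2}{r-s+3}.
\]

(2) The claim is trivial if $r>s$. If $2\le r\le s$, the same two theorems give $\log^{(r-1)}n\le\frac{1+\eps}{1-\eps}+11$. It remains to note that $s=r-1+\log^*(\log^{(r-1)}n)$.

For $\eps=1/2$, part (1) shows that $r=s+1$ suffices. Part (2) gives $r\ge s-1$, because $\log^*14=2$.
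\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
(1) Combine Theorem \ref{thm:reduction} with Theorem \ref{thm:prophet} for $k=r-1$ and with Corollary \ref{cor:rank}(1).

(2) By Corollary \ref{cor:rank}(1), rank $\log^*n+\lceil2/\eps\rceil$ suffices. If $e_r\le\eps$, then also $e_{r+1}\le\eps$, because $\rho_k$ is nonincreasing in $k$. Corollary \ref{cor:rank}(2), applied to $r+1$, gives $r\ge\log^*n-\log^*\big(\frac{1+\eps}{1-\eps}+11\big)$.

(3) By \eqref{eq:emp} and the continuity of $v$, we have $v(\X_m)\to v(\X)$ almost surely. The bound now follows from \eqref{eq:finite}. The base models are finite, so Section \ref{sec:pde} evaluates $\hat v_m$ through finitely many Goursat problems.
\end{proof}

\medskip
\noindent\textbf{Correction to the statement of Lemma \ref{lem:hide}.} Item (2) should read $V(\X)\le V(\X')\le V(\X+2\alpha)$. This is \eqref{eq:value}, the inequality that is proved and that is used throughout.

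\end{document}
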